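# Propagating Linear Constraints in SAT with Logarithmically Many Booleans per Integer

Claude

*Autonomous unpublished manuscript*

## Abstract

A SAT model of an integer in $[0,d]$ normally uses either the order encoding, which propagates bounds but has $d$ Booleans, or the logarithmic encoding, which is short but overlooks very simple conflicts. We ask how many Booleans reasoning about bounds really needs. We assume that all integers are represented alike and that each constraint is encoded separately, with its own auxiliary variables.

Suppose that unit propagation must detect every conflict between one linear inequality on $n$ variables, $2\le n\le d$, and bounds posted on those variables. We prove that $(n-1)\log_2(d/6n)$ Booleans per integer are necessary and that $n\log_2(2d/n)$ are sufficient. The lower bound holds for constraint encodings of any size, and the upper bound uses encodings of size polynomial in the bit length of the input.

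The upper bound comes from a family of *ruler codes* lying between the Gray code and the order encoding. With at most $q\log_2(2d/q)$ Booleans per integer, $q\le d$, unit propagation enforces the bounds implied by a linear inequality up to a relative error $1/q$. It also finds every conflict that has a tree-like proof by bounds reasoning with at most $q$ steps and no rounding.

## 1. Introduction

This paper is about the Booleans that stand for integer variables when *linear integer (LI) constraints*
$$a_1x_1+\dots+a_nx_n\le a_0,\qquad x_j\in[0,d],$$
are translated into SAT.

Abío, Mayer-Eichberger and Stuckey (2020) develop translations for the two usual choices. Over the *order encoding* (see also Tamura et al., 2009), unit propagation can be as strong as a bounds propagator, but the formula is exponential in the bit length of $d$. For huge domains they turn to the *logarithmic encoding*. They observe that it then misses the conflict between $4x_1+5x_2+6x_3\le14$ and $x_1,x_2,x_3\ge1$, because these bounds fix no bit.

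Better clauses cannot repair this. Polynomial encodings that derive every implied bit of an inequality already exist (Bailleux et al., 2009; Abío et al., 2012). The trouble is that the bits cannot carry a bound from one constraint to the next. The compact order encoding (Tanjo et al., 2012), which order-encodes each digit in a larger base, has the same defect even with about $2\sqrt d$ Booleans (Example 2).

Abío et al. (2020) also define encodings of integer variables in general, which makes it possible to ask: *over all representations of the integers, how many Booleans does it take for such conflicts to be found?* The answer is about $n\log(d/n)$. The reason so few suffice is that a bound need not be passed on exactly. If it is passed on with a small error relative to the current domain, the domains shrink, and it can then be passed on again more precisely.

Our contributions are:

- The ruler codes, which represent every interval up to a small fraction of its width.
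- An encoding of LI constraints over these codes that maintains bounds consistency up to a relative error $1/q$. Its size is polynomial in $q$ and the bit length of the input.
- Upper and lower bounds for the question above, whose ratio tends to 1 as $n$ and $d/n$ grow.
- A proof that approximate propagation finds all conflicts with short tree-like proofs without rounding. In contrast, refuting $x<y,\ y<x$ by unit propagation takes $d$ Booleans.

Table 1 places the new encoding beside the earlier ones. Throughout, $B=|a_0|+d\sum_{j\ge1}|a_j|$.

| Integers | Booleans | Size of one constraint | Propagation |
|---|---|---|---|
| Order | $d$ | $O(nda_0)$ | bounds consistent |
| Logarithmic | $\lceil\log(d+1)\rceil$ | $O(n^2\log d\log a_{\max})$ | misses conflicts with bounds for $n=2$ |
| Ruler, $q\le d$ | $\le q\log(2d/q)$ | $O(q^3n^2\log^2 d\log B)$ | $1/q$-bounds consistent |

*Table 1: The first two sizes are those given by Abío et al. (2020) for MDD and BDD-Dec, with positive coefficients at most $a_{\max}$.*

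Gray codes have been used before to represent uncertain numbers, for instance in real number computation (Tsuiki, 2002). The codes closest to ours add extra bits to a Gray code, for range matching (Bremler-Barr et al., 2016) and for metastability-containing addition (Bund et al., 2026). They represent exactly all intervals up to a fixed length, whereas a ruler code has this kind of redundancy at every scale. Relaxed forms of consistency are also known in constraint programming (Lhomme, 1993), and Sellmann (2003) obtains one for knapsack constraints from a dynamic program with rounded coefficients. We know of no earlier bounds for our question beyond the trivial $\log(d+1)$ and $d$.

Section 2 fixes the definitions. Section 3 introduces the ruler codes, and Section 4 encodes LI constraints over them. Section 5 bounds the number of Booleans, and Section 6 concludes. The longer proofs are in the Appendix.

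## 2. Codes and Propagation

### 2.1 Encodings

We write $[l,u]$ for an interval of integers, and logarithms are to base 2. Integer variables range over $[0,d]$, with $d\ge2$. The coefficients $a_1,\dots,a_n$ are nonzero integers of either sign.

A *code of length $m$* is an injective map $[0,d]\to\{0,1\}^m$. Each integer variable gets $m$ Booleans that hold its codeword. Their literals are the *code literals*. A code literal is true or false *at* each value, and it is true *on* a set if it is true at all its elements.

An *encoding* of a constraint is a CNF formula over these Booleans and auxiliary ones, whose models project exactly onto the codewords of the solutions. Its *size* is its number of literal occurrences. A system of constraints is encoded by the union of their encodings, with one code for all integer variables and with disjoint sets of auxiliary variables. Bounds such as $x\ge b$ are constraints in their own right.

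A *fixpoint* of a formula is a partial assignment under which every clause has a true literal or at least two unassigned ones. Unit propagation refutes a formula exactly when the formula has no fixpoint. The literals common to a nonempty set of models always form a fixpoint.

### 2.2 Consistency

Given a partial assignment $A$, let $D_j$ be the set of values at which all code literals of $x_j$ in $A$ are true. It need not be an interval. If all $D_j$ are nonempty, let $l_j=\min D_j$ and $u_j=\max D_j$, and put
$$\mu_j=\min(a_jl_j,\,a_ju_j),\qquad s=a_0-\sum_j\mu_j,\qquad W_j=|a_j|(u_j-l_j),\qquad W=\max_jW_j .$$
We call $s$ the *slack*. The constraint has a solution in $\prod_jD_j$ iff $s\ge0$, and every bound $l_j,u_j$ occurs in such a solution iff $s\ge W$.

An encoding is:

- **$\varepsilon$-bounds consistent**, for $0\le\varepsilon\le1$, if at every fixpoint all $D_j$ are nonempty and $s\ge(1-\varepsilon)W$;
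- **arc consistent** if at every fixpoint $A$ there is a solution in $\prod_jD_j$, and every code literal true in all such solutions belongs to $A$.

Both conditions cover all fixpoints, so they apply after any decisions of the solver.

### 2.3 Conflicts that a Code Cannot Express

**Lemma 1.** *Let $I\subseteq[0,d]$ be an interval. Suppose that each constraint of a system has a solution with all its variables in $I$, and that every code literal true in all these solutions is true on $I$. Then unit propagation refutes no encoding of the system.*

*Proof.* For each constraint, take the literals common to all models of its encoding that represent these solutions. They form a fixpoint whose code literals are exactly those true on $I$. These fixpoints agree on shared variables, so their union is a fixpoint of the system. ∎

**Example 2.** Take the logarithmic or the compact order encoding, and a place value $p\ge3$ with $2p-1\le d$. The system
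$$x\ge p-1,\qquad y\ge p-1,\qquad x+y\le2p-3$$
is unsatisfiable. Within $I=[0,2p-1]$, each constraint lets each of its variables take both values $p-1$ and $p$. These two values differ in every Boolean that is not constant on $I$. By Lemma 1, unit propagation misses the conflict, whatever clauses are used.

## 3. Encoding Integer Variables with Ruler Codes

A Boolean *changes at* $v$ if its values at $v-1$ and $v$ differ. The order encoding has one Boolean for each $v\in[1,d]$, which changes only there. We let distant positions share a Boolean.

Fix an integer $q\ge1$. Write each $v\in[1,d]$ as $(2h+1)2^i$. Its *level* is $i$, like the height of a mark on a ruler, and its *colour* is $(i,\ h\bmod q)$. The **$q$-ruler code** has one Boolean $y_{i,r}$ for each colour $(i,r)$ that occurs. This Boolean is false at 0 and changes exactly at the positions of its colour. Hence:

- **(R1)** Consecutive changes of a Boolean of level $i$ are $2q\cdot2^i$ apart.
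- **(R2)** Its value at $x$ depends only on $\lfloor x/2^i\rfloor\bmod 4q$.

For $q=1$ this is the reflected Gray code, and for $q\ge d/2$ it is the order encoding.

**Example 3.** For $d=7$ and $q=2$ the code is:

| value | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $y_{0,0}$ | 0 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| $y_{0,1}$ | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 0 |
| $y_{1,0}$ | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1 |
| $y_{1,1}$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 |
| $y_{2,0}$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 |

Consider $x_1\ge3$, $x_2\ge3$, $x_1+x_2\le5$, which is Example 2 with $p=4$, under arc consistent encodings. The bounds set $y_{1,0}$ for both variables, which says only that $x_1,x_2\ge2$. The sum reduces both domains to $[2,3]$. The bounds can now set $y_{0,1}$, and the sum fails.

**Proposition 4.** *The $q$-ruler code is injective. For $q\le d$ its length is at most $q\log(2d/q)$.*

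The next lemma limits how much a bound can cut from an interval without a literal excluding the endpoint. Put $\varepsilon_q=2/(2q+1)$.

**Lemma 5.** *Use the $q$-ruler code, and let $b,t\in[l,u]\subseteq[0,d]$.*

1. *If every literal true on $[l,t]$ is true at $u$, then $u-t\le\varepsilon_q(u-l)$.*
2. *If every literal true on $[b,u]$ is true at $l$, then $b-l\le\varepsilon_q(u-l)$.*
3. *If both hypotheses hold, then $q(b-l)\le t-l$ and $q(u-t)\le u-b$.*

Both statements are proved in the Appendix.

## 4. Encoding Linear Integer Constraints through Modular Diagrams

An integer is in general not a linear function of its ruler Booleans, so we cannot pass to a pseudo-Boolean constraint. We build instead one decision diagram for each scale $2^k$. It adds up the left-hand side in units of $2^k$, modulo a small number. Each diagram locates the partial sums well enough to remove the modular ambiguity of the next finer one.

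Fix $\varepsilon$ with $\varepsilon_q<\varepsilon\le1$, and let
$$\eta=\varepsilon-\varepsilon_q,\quad \beta=\lfloor\log d\rfloor+1,\quad N=n\beta,\quad H=8\lceil N/\eta\rceil,\quad M=8H,\quad K=\lceil\log B\rceil .$$
Note that $N\le H/8$. We write $\|z\|$ for the distance from $z$ to the nearest multiple of $M$.

### 4.1 Rounded Partial Sums

We read the $N$ binary digits of a point $x\in[0,d]^n$ variable by variable, most significant digit first. At scale $k\in[0,K]$, digit $i$ of $x_j$ has weight $\lfloor a_j2^i/2^k\rfloor$. Let $P^k_j(x)$ be the weighted sum of the digits of $x_1,\dots,x_j$, and let $S_j(x)=a_1x_1+\dots+a_jx_j$. Then $P_j^0=S_j$, and
$$S_j/2^k-N\le P^k_j\le S_j/2^k,\qquad 0\le P^k_j-2P^{k+1}_j\le N. \tag{1}$$
The *deficit* $\delta^k(x)=\lfloor a_0/2^k\rfloor-P^k_n(x)$ therefore satisfies
$$\frac{a_0-S_n}{2^k}-1<\delta^k\le\frac{a_0-S_n}{2^k}+N,\qquad \delta^k\le2\delta^{k+1}+1. \tag{2}$$
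In particular, solutions have $\delta^k\ge0$ at every scale, and all points have $-2<\delta^K<H$.

### 4.2 Construction of the Diagrams

The diagram $\Delta_k$ has *boundary layers* $j=0,\dots,n$. Between boundaries $j-1$ and $j$ it has *digit layers* $(j,i)$, for $i=\beta-1,\dots,0$. The *trace* of a point $x$ is the path that visits one node in each layer, as follows.

- In boundary layer $j$, it visits the node labelled $P^k_j(x)\bmod M$.
- In digit layer $(j,i)$, it visits the node labelled $(c,f,\sigma)$. Here $c=\lfloor x_j/2^i\rfloor\bmod4q$ is the *phase*, the flag $f$ tells whether $\lfloor x_j/2^i\rfloor=\lfloor d/2^i\rfloor$, and $\sigma$ is the weighted sum modulo $M$ of the digits up to and including this one.

The diagram is the union of all traces, and its root is the only node of boundary layer 0. A node and the next digit determine the next node, and the flag determines which digits keep $x_j\le d$. So the paths from the root to the last layer are exactly the traces, and the diagram can be built layer by layer.

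Each layer has at most $8qM$ nodes, each with at most two successors. A node of the last layer determines $\delta^k\bmod M\in[0,M-1]$, which we call its *remainder*.

### 4.3 Encoding the Diagrams into CNF

Every node of $\Delta_0,\dots,\Delta_K$ becomes an auxiliary Boolean. There are four groups of clauses. The first two are support clauses of the kind used for automata (e.g. Bacchus, 2007).

**(A) Paths.** Each root is true. A node implies the disjunction of its successors, unless it is in the last layer. It implies the disjunction of its predecessors, unless it is the root.

**(B) Code literals.** Each digit layer $(j,i)$ of each diagram has new variables $p_0,\dots,p_{4q-1}$. By (R2), the phase determines all code literals of $x_j$ of level $i$.

- A node of phase $c$ implies $p_c$, and $p_c$ implies the disjunction of the nodes of phase $c$ in its layer.
- The variable $p_c$ implies each of these literals that is true in phase $c$.
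- Each of these literals implies the disjunction of the $p_c$ for which it is true.

**(C) Guards.** There are new variables $g_0,\dots,g_K$, and $g_K$ is true.

- For each last-layer node $z$ of $\Delta_k$ with remainder at least $H$, we add $\neg g_k\vee\neg z$.
- For $k<K$ we add $\neg g_{k+1}\vee g_k\vee\bigvee z$, where $z$ ranges over the last-layer nodes of $\Delta_{k+1}$ with remainder at least $H/2$.

**(D) Links.** For each $k<K$ and each boundary $j$ there are new variables $w_0,\dots,w_7$.

- The node $\sigma$ in boundary $j$ of $\Delta_k$ implies $w_{\lfloor\sigma/H\rfloor}$.
- The variable $w_c$ implies the disjunction of the nodes $\sigma'$ in boundary $j$ of $\Delta_{k+1}$ with $\|2\sigma'-cH\|\le H$.

**Theorem 6.** *Over the $q$-ruler code, and for $\varepsilon_q<\varepsilon\le1$, clauses (A)–(D) are an $\varepsilon$-bounds consistent encoding of the constraint, of size $O\big(qN(q+N/\eta)\log B\big)$.*

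The proof is in the Appendix. For $\varepsilon=1/q$ the size is $O(q^3n^2\log^2d\log B)$. For $\varepsilon=2/q$, with $q\ge2$, it is $O(q^2n^2\log^2d\log B)$.

The simulation of failed literal tests by Bessiere et al. (2009, Theorem 1) now gives as much propagation as the code can express. The Appendix includes their argument in our setting.

**Corollary 7.** *Over the $q$-ruler code, every LI constraint has an arc consistent encoding of size polynomial in $q$, $n$ and $\log B$.*

## 5. The Number of Booleans per Integer

### 5.1 One Constraint and its Bounds

Say that a code *checks bounds on $n$ variables* if LI constraints have encodings over it, of any size, with the following property: unit propagation refutes every unsatisfiable system made of one LI constraint on at most $n$ variables and bounds on those variables. Let $m(n,d)$ be the least length of such a code.

**Theorem 8.** *For $2\le n\le d$,*
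$$(n-1)\log\frac d{6n}\ \le\ m(n,d)\ \le\ n\log\frac{2d}{n}.$$
*The upper bound is given by the $n$-ruler code with the polynomial encodings of Corollary 7. The lower bound holds as soon as unit propagation refutes the systems*
$$x_1\ge b,\ \dots,\ x_n\ge b,\qquad x_1+\dots+x_n\le nb-1\qquad(1\le b\le d). \tag{3}$$

The proof is in the Appendix. As an illustration, take constraints on ten 32-bit variables. The ruler code has at most 296 Booleans per variable, and no code can have fewer than 235.

### 5.2 Systems of Constraints

A *derivation* of a bound on $x_i$ is a tree of one of two kinds.

- It is one of the trivial bounds $x_i\ge0$ and $x_i\le d$.
- It *applies* a constraint containing $x_i$. From derivations of $a_jx_j\ge\theta_j$ for all $j\ne i$, it concludes $a_ix_i\le a_0-\sum_{j\ne i}\theta_j$.

Bounds are not rounded to integers. A *tree refutation* applies a constraint to derivations of $a_jx_j\ge\theta_j$ for all its variables, where $\sum_j\theta_j>a_0$. The *size* of a tree is its number of applications, counted with repetition.

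**Theorem 9.** *If a system has a tree refutation of size at most $T$ and all its encodings are $1/T$-bounds consistent, then unit propagation refutes it.*

*Proof.* Suppose there is a fixpoint, and put $\varepsilon=1/T$. We claim that a lower bound on $x_i$ with a derivation of size $\tau\le T$ is at most $l_i+\varepsilon\tau(u_i-l_i)$, and that such an upper bound is at least $u_i-\varepsilon\tau(u_i-l_i)$.

This holds for the trivial bounds. In an application, the premises have total size $\tau-1$, so by induction $\sum(\theta_j-\mu_j)\le\varepsilon(\tau-1)W$. Hence
$$a_0-\sum_{j\ne i}\theta_j\ \ge\ \mu_i+s-\varepsilon(\tau-1)W\ \ge\ \mu_i+(1-\varepsilon\tau)W\ \ge\ \mu_i+(1-\varepsilon\tau)W_i,$$
which is the claim for either sign of $a_i$. At the root of a refutation of size $\tau$, the same estimate gives $a_0-\sum_j\theta_j\ge(1-\varepsilon\tau)W\ge0$, a contradiction. ∎

For example, take an acyclic network of precedences $x_i+c_{ij}\le x_j$ with time windows, whose paths have at most $L$ arcs. If it is infeasible, then the computation of earliest start times exhibits a violated path, which is a tree refutation of size at most $L+2$. So unit propagation decides its feasibility with $O(L\log d)$ Booleans per variable, even if a deadline is missed by only one unit.

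**Corollary 10.** *Let $3\le T\le d$, and consider two properties of a code:*

1. *every LI constraint has a $1/T$-bounds consistent encoding;*
2. *LI constraints have encodings with which unit propagation refutes every system that has a tree refutation of size at most $T$.*

*For either property, the least length of such a code lies between $(T-2)\log(d/6T)$ and $T\log(2d/T)$.*

*Proof.* The $T$-ruler code has the first property by Theorem 6, and the first implies the second by Theorem 9. The systems (3) with $n=T-1$ have tree refutations of size $T$, so Theorem 8 gives the lower bound. ∎

### 5.3 Slow Propagation

The restriction to short proofs cannot be dropped. The order encoding refutes $x<y,\ y<x$ by moving the bounds one unit at a time, and no shorter code refutes it.

**Proposition 11.** *If unit propagation refutes an encoding of the two constraints $x<y$ and $y<x$, then the code has length at least $d$.*

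*Proof.* Let $l<u$. The solutions of either constraint within $[l,u]$ project onto $[l,u-1]$ and $[l+1,u]$. By Lemma 1, more literals are true on one of these two intervals than on $[l,u]$. Starting from $[0,d]$ and repeating this $d$ times, we reach a single value at which at least $d$ literals are true. ∎

## 6. Conclusion

We have studied how short the representation of an integer can be if separately encoded linear constraints are to exchange bounds by unit propagation:

- Conflicts between one inequality on $n$ variables and its bounds take about $n\log(d/n)$ Booleans per integer.
- Tree refutations of size $T$, and bounds consistency up to $1/T$, take about $T\log(d/T)$.
- The cycle $x<y,\ y<x$ takes $d$.

In the first two cases ruler codes give the upper bounds, with constraint encodings of polynomial size. For fixed $n$, our bounds leave the coefficient of $\log d$ in $m(n,d)$ between $n-1$ and $n$. We have run no experiments, and we have not optimized the constants of Section 4.

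## Appendix A. Proofs

### Proof of Proposition 4

For values $x<x'$, let their *peak* be a position $v\in[x+1,x']$ of highest level, say $i$. Since $v\pm2^i$ are multiples of $2^{i+1}$,
$$v-2^i\le x<v\le x'<v+2^i. \tag{4}$$
By (R1), the Boolean of the colour of $v$ changes exactly once in $[x+1,x']$. So it distinguishes $x$ from $x'$.

Write $\log(d/q)=h+\theta$, with $h$ an integer and $0\le\theta<1$. The levels below $h$ have at most $qh$ colours. At most $d/2^h=q2^\theta\le q(1+\theta)$ positions have level $h$ or more. The total is at most $q(h+\theta+1)=q\log(2d/q)$. ∎

### Proof of Lemma 5

1\. Assume $t<u$, and let $v$ be the peak of $t,u$, of level $i$. Its Boolean differs at $t$ and $u$, so by hypothesis it is not constant on $[l,t]$. By (R1), $l<v-2q2^i$. With (4) this gives
$$t-l>(2q-1)2^i,\qquad u-t<2^{i+1}. \tag{5}$$
Hence $(2q-1)(u-t)<2(t-l)$, that is, $(2q+1)(u-t)<2(u-l)$.

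2\. Assume $l<b$, and let $v'$ be the peak of $l,b$, of level $i'$. In the same way $v'+2q2^{i'}\le u$, so
$$u-b>(2q-1)2^{i'},\qquad b-l<2^{i'+1}, \tag{6}$$
and the claim follows.

3\. For the first inequality assume $l<b$. Let $z=v'+(2q-1)2^{i'}$, which is at most $u$ and has level greater than $i'$.

- If $z>t$, then $t<u$ and $i>i'$. By (5) and (6), $t-l>q2^{i'+1}>q(b-l)$.
- If $z\le t$, we use $v'-l\le2^{i'}$ to get $t-l\ge(v'-l)+(2q-1)2^{i'}\ge q(v'-l+2^{i'})>q(b-l)$.

For the second inequality assume $t<u$. Let $z=v-(2q-1)2^i$, which is greater than $l$ and has level greater than $i$.

- If $z\le b$, then $l<b$ and $i'>i$. By (5) and (6), $u-b>q2^{i+1}>q(u-t)$.
- If $z>b$, we use $u-v<2^i$ to get $u-b>(u-v)+(2q-1)2^i\ge q(u-v+2^i)\ge q(u-t)$. ∎

### Proof of Theorem 6

**Size.** There are $K+1$ diagrams with $O(N)$ layers each. A layer contributes $O(qM+q^2)$ literal occurrences, and $M=O(N/\eta)$.

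**Solutions extend to models.** Given a solution $x$, make exactly the nodes on its traces true. Make $p_c$ or $w_c$ true exactly when a true node implies it, and make $g_k$ true exactly when $\delta^k(x)<H$. Groups (A) and (B) hold by construction.

For (C), recall that $\delta^k(x)\ge0$ and $\delta^K(x)<H$. So $g_K$ is true, and whenever $g_k$ is true the remainder equals $\delta^k(x)<H$. If $g_{k+1}$ is true and $g_k$ is false, then (2) gives $\delta^{k+1}(x)\ge H/2$, because $H$ is even.

For (D), let $\sigma$ and $\sigma'$ be the true nodes in boundary $j$ of $\Delta_k$ and $\Delta_{k+1}$. Write $\sigma=cH+e$ with $0\le e<H$. By (1), $\sigma\equiv2\sigma'+e'\pmod M$ with $0\le e'\le N$. So $\|2\sigma'-cH\|\le|e-e'|\le H$.

**What a fixpoint looks like.** Let $A$ be a fixpoint. A node is *alive* if it is not false in $A$. A point is *$k$-alive* if all nodes of its trace in $\Delta_k$ are alive. For every $k$ we have four facts.

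- **(i)** There is a $k$-alive point, and each alive node of $\Delta_k$ is on the trace of one. Indeed, by (A) the root is alive, and an alive node extends through alive nodes in both directions.
- **(ii)** Every $k$-alive point lies in $\prod_jD_j$. Indeed, by (B) a code literal in $A$ falsifies the $p_c$ of all phases where it is false, and hence their nodes.
- **(iii)** A code literal $\lambda$ that is true at all $k$-alive points belongs to $A$. Indeed, by (i) all nodes of the phases where $\lambda$ is false are false. So are their $p_c$, and the last clause of (B) for $\neg\lambda$ yields $\lambda$.
- **(iv)** If $k<K$ and $x$ is $k$-alive, then for each $j$ there is a $(k+1)$-alive point $x'$ with $\|P^k_j(x)-2P^{k+1}_j(x')\|\le2H$. This follows from (D) and (i).

By (i) and (ii), all $D_j$ are nonempty. Suppose, for a contradiction, that $s<(1-\varepsilon)W$.

Let $k_0$ be the largest $k\ge0$ with $N2^k\le\eta W$, or $0$ if there is none. Since $W\le B$, we have $k_0\le K$. For all $k\ge k_0$,
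$$s/2^k<W/2^k<2N/\eta\le H/4. \tag{7}$$

**Claim.** *For $k_0\le k\le K$, we have $g_k\in A$, and every $k$-alive point has $\delta^k\ge0$.*

Once $g_k\in A$, group (C) gives $\delta^k\bmod M<H$ at all $k$-alive points. As $M=8H$, it then suffices to show $\delta^k>-7H$. This settles the case $k=K$.

Now assume the claim for $k+1$, where $k\ge k_0$. Put $\Lambda_j=\mu_1+\dots+\mu_j$, and let $x'$ be any $(k+1)$-alive point. By (2), $S_n(x')\le a_0+2N2^k$. By (ii), $a_hx'_h\ge\mu_h$ for all $h$. Therefore
$$0\le S_j(x')-\Lambda_j\le s+2N2^k\qquad(0\le j\le n). \tag{8}$$
In particular, $s/2^k\ge-2N\ge-H/4$.

By (2), (7) and (8), we have $0\le\delta^{k+1}(x')\le s/2^{k+1}+N<H/2$. So no alive last-layer node of $\Delta_{k+1}$ has remainder $H/2$ or more, and (C) gives $g_k\in A$.

Let $x$ be $k$-alive, and put $\varphi_j=P^k_j(x)-\Lambda_j/2^k$. By (1), (7) and (8), every $(k+1)$-alive point $x'$ satisfies
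$$\big|2P^{k+1}_j(x')-\Lambda_j/2^k\big|\le H/2 .$$
With (iv) this gives $\|\varphi_j\|\le3H$ for every $j$.

The digits of $x_j$ contribute between $a_jx_j/2^k-N$ and $a_jx_j/2^k$ to the rounded sum. Hence, by (ii),
$$-N\le\varphi_j-\varphi_{j-1}\le W/2^k .$$
The sequence $\varphi_j$ thus starts at $0$, moves in steps of at most $H$, and stays within $3H$ of the multiples of $8H$. It cannot cross the gap between $3H$ and $5H$ on either side, so $|\varphi_n|\le3H$. Finally,
$$\delta^k(x)>s/2^k-1-\varphi_n>-7H,$$
which proves the claim.

**The contradiction.** Every $k_0$-alive point has $S_n\le a_0+\eta W$. For $k_0>0$ this follows from the claim and (2). For $k_0=0$ it follows from the claim and $\delta^0=a_0-S_n$.

Choose $j$ with $W_j=W$. At every $k_0$-alive point,
$$0\le a_jx_j-\mu_j\le s+\eta W<(1-\varepsilon_q)W. \tag{9}$$
Suppose $a_j>0$, and let $t$ be the largest value of $x_j$ at these points. By (iii), every literal true on $[l_j,t]$ belongs to $A$, and so is true at $u_j$. Lemma 5(1) gives $a_j(t-l_j)\ge(1-\varepsilon_q)W$, contradicting (9). If $a_j<0$, take the smallest value and use Lemma 5(2).

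So $s\ge(1-\varepsilon)W$ at every fixpoint. A model is a fixpoint at which each $D_j$ is a single value, and there $s\ge0$ says that these values form a solution. The formula is therefore an encoding of the constraint. ∎

### Proof of Corollary 7

Let $F$ be the encoding of Theorem 6 with $\varepsilon=1$. For each code literal $\lambda$ and each literal $\nu$ over the variables of $F$, introduce a variable $\langle\nu\rangle_\lambda$. Add to $F$:

- the unit clause $\langle\lambda\rangle_\lambda$, and $\nu\to\langle\nu\rangle_\lambda$ for each code literal $\nu$;
- for each clause of $F$ and each literal $\nu$ in it, $\bigwedge_{\nu'}\langle\neg\nu'\rangle_\lambda\to\langle\nu\rangle_\lambda$, where $\nu'$ ranges over its other literals;
- $\langle\nu\rangle_\lambda\wedge\langle\neg\nu\rangle_\lambda\to\neg\lambda$ for each $\nu$.

The size remains polynomial. Every model of $F$ extends to the new variables: give $\langle\nu\rangle_\lambda$ the value of $\nu$ if $\lambda$ is true, and make it true otherwise.

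Let $A$ be a fixpoint. By Theorem 6 there is a solution in $\prod_jD_j$. If $\neg\lambda\notin A$, then $\{\nu:\langle\nu\rangle_\lambda\in A\}$ is a fixpoint of $F$ that contains $\lambda$ and the code literals of $A$. By Theorem 6 again, some solution in $\prod_jD_j$ makes $\lambda$ true. ∎

### Proof of Theorem 8

**Upper bound.** Use the $n$-ruler code and arc consistent encodings. Let $b_j\le x_j\le c_j$ be the tightest posted bounds, taking $0$ or $d$ where none is posted. Given a fixpoint $A$, we construct a solution of the system.

Put $b=\max(b_j,l_j)$ and $t=\min(c_j,u_j)$. By arc consistency of the bounds, both lie in $[l_j,u_j]$, and every literal true on $[b,u_j]$ or on $[l_j,t]$ belongs to $A$. So both hypotheses of Lemma 5 hold, and its third part gives $b\le t$. Choose $x_j=b$ if $a_j>0$, and $x_j=t$ otherwise. This value satisfies its bounds.

By arc consistency of the main constraint, $s\ge0$. Suppose $a_j>0$, and let $t'=\min(u_j,\,l_j+\lfloor s/a_j\rfloor)$. Every solution of the main constraint in $\prod_hD_h$ has its $j$th coordinate in $[l_j,t']$. So every literal true on $[l_j,t']$ belongs to $A$. Lemma 5(3), applied to $b$ and $t'$, gives
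$$a_jx_j-\mu_j=a_j(b-l_j)\le a_j(t'-l_j)/n\le s/n .$$
For $a_j<0$ the same bound follows from the second inequality of Lemma 5(3), applied to $\max(l_j,\,u_j-\lfloor s/|a_j|\rfloor)$ and $t$.

Summing over at most $n$ variables gives $\sum_ja_jx_j\le\sum_j\mu_j+s=a_0$. Proposition 4 bounds the length of the code.

**Lower bound.** Take a code of length $m$ with which unit propagation refutes the systems (3). A *run* of a Boolean is a maximal interval on which it is constant. For $v\in[1,d]$, let $\rho(v)$ be the largest number of elements in a run that starts at $v$. The runs of one Boolean are disjoint, so
$$\sum_{v=1}^d\rho(v)\le md. \tag{10}$$

Call an interval $J=[l+1,l+g]$ *admissible* if $l\ge0$ and $l+ng\le d$. Its subintervals are admissible too. We first show that, if $g\ge1$, some $v\in J$ has $\rho(v)\ge(n-1)g$.

Put $b=l+g$, $u=l+ng-1\ge b$ and $I=[l,u]$. Since $nb-1=(n-1)l+u$, the sum in (3) lets any one variable take any value in $I$ while the others equal $l$. The bounds in (3) allow exactly $[b,u]$ within $I$. As (3) is refuted, Lemma 1 shows that some literal is true on $[b,u]$ but not on $I$. Its run containing $[b,u]$ starts in $J$ and has at least $u-b+1=(n-1)g$ elements.

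Next let $f(g)=(g+1)\log(g+1)-g$. By induction on $g$, every admissible $J$ with $g$ elements satisfies
$$\sum_{v\in J}\rho(v)\ \ge\ (n-1)f(g)\ \ge\ (n-1)\,g\log\frac{g+1}2 . \tag{11}$$
This is the usual path length recurrence for binary trees. Indeed, $f(0)=0$. Removing the position just found leaves two admissible intervals with $g_1+g_2=g-1$ elements, and the convexity of $z\log z$ gives $g+f(g_1)+f(g_2)\ge f(g)$.

Now cut $[1,d]$ into intervals from left to right. After position $l$, take the next $g=\lfloor(d-l)/n\rfloor$ positions, and stop when $g=0$. Each of these intervals is admissible, and each $v$ in it has $g+1>(d-v+1)/n$. The positions left over have $\log\frac{d-v+1}{2n}<0$. By (10), (11) and $d!\ge(d/e)^d$,
$$md\ \ge\ (n-1)\sum_{v=1}^d\log\frac{d-v+1}{2n}\ \ge\ (n-1)\,d\,\log\frac d{2en}.$$
Since $2e<6$, the lower bound follows. ∎
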